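# A Short Proof of Strong Convergence for a Cesàro Mean Shrinking Projection Algorithm with Nonvanishing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haruna, Lawan, Ugwunnadi and Aphane proposed an inertial shrinking projection algorithm for finding a solution of a split equilibrium problem that is fixed by two commuting families of normally $m$-generalized hybrid mappings. We give a short proof of its strong convergence, assuming that a solution exists and that none of three parameter sequences tends to zero. The last condition is absent from their statement, but their proof uses a stronger one, and we show that the statement is false without it. We also correct a misprint in the step size rule. Our proof retains the variance of the points in each Cesàro mean. A pigeonhole argument then replaces the usual ergodic computation, and weak convergence is never used.

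2020 *Mathematics Subject Classification.* 47H09, 47H25, 47J25.

*Key words and phrases.* Cesàro mean; shrinking projection; normally $m$-generalized hybrid mapping; split equilibrium problem.

## 1. Introduction

Throughout, Hilbert spaces are real, arrows denote convergence in norm, and $\operatorname{Fix}(S)$ is the set of fixed points of a mapping $S$. In this section and the next, $C$ is a nonempty closed convex subset of a Hilbert space $H$.

**Definition 1.1** (Kondo and Takahashi [11]). *Let $m\ge1$. We call $S:C\to C$* normally $m$-generalized hybrid *when*

$$\sum_{k=0}^m a_k\|S^kx-Sy\|^2+\sum_{k=0}^m b_k\|S^kx-y\|^2\le0\qquad(x,y\in C)\tag{1.1}$$

*for some real coefficients whose sums $a=\sum_k a_k$ and $b=\sum_k b_k$ satisfy $a>0$ and $a+b\ge0$.*

**Remark 1.1.** The case $m=1$ gives the normally generalized hybrid mappings of [14], and $a=1=-b$ gives the $m$-generalized hybrid mappings of [12]. A nonexpansive mapping satisfies (1.1) with $a_1=1$, $b_0=-1$ and all other coefficients zero.

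Baillon [1] showed in 1975 that, for a nonexpansive $S$ with a fixed point, the means

$$\frac1{n+1}\sum_{k=0}^nS^kx$$

converge weakly to a fixed point. Kocourek, Takahashi and Yao [8] carried this over to generalized hybrid mappings. Strong convergence was then obtained by inserting such means into the shrinking projection method of Takahashi, Takeuchi and Kubota [13]. Hojo, Takahashi and Termwuttipong [7] did this for one mapping, Hojo, Kondo and Takahashi [6] for two commuting mappings, and Kondo [9] for two mappings that need not commute.

For a bifunction $g:C\times C\to\mathbb R$, write

$$EP(g)=\{x\in C: g(x,y)\ge0\text{ for all }y\in C\}.$$

Given bifunctions $F,G$ and a bounded linear operator $B$, the *split equilibrium problem* asks for a point of

$$\Gamma=\{x\in EP(F):Bx\in EP(G)\}.$$

Zhao, Liang and Liu [15] combined this problem with the fixed point problem for a 2-generalized hybrid mapping. Haruna, Lawan, Ugwunnadi and Aphane [5, Theorem 3.2] treated two finite commuting families satisfying (1.1), with an inertial term and an adaptive step size. Their theorem is the subject of this paper.

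The established way to identify the limit of such a scheme is ergodic. One expands (1.1), sums along orbits, bounds the boundary terms of the telescoping sums, and concludes that weak cluster points of the means are fixed points. This is the route taken in [5]. Kondo [10] works with the resulting property as a hypothesis, called mean-demiclosedness, which must then be verified for each class of mappings.

We show that this step can be avoided. Our contributions are as follows.

1. A single inequality controls all the residuals of the algorithm, including the variance of the averaged points. It forces some $m+1$ consecutive points of an orbit to approach the limit. One substitution in (1.1) then shows that the limit is fixed.
2. We prove convergence to the solution nearest the initial point, provided that a solution exists and that none of the sequences $(\beta_n)$, $(\gamma_n)$, $(r_n)$ of weights and resolvent parameters tends to zero. None of these three conditions can be deleted. Remark 3.1 gives the exact relation to the statement in [5].
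3. The same proof allows $\limsup\alpha_n<1$ in place of $\alpha_n\to0$ for the remaining weight. It also covers commuting continuous quasi-nonexpansive mappings.

The closest work in method is that of Bauschke, Chen and Wang [2]. They prove convergence of shrinking projections by a Cauchy argument, also used in [5] and below, and observe that closedness in norm can then replace demiclosedness. What we add is the variance and pigeonhole argument, which makes their observation applicable to Cesàro means.

## 2. Preliminaries

The metric projection $P_C$ is continuous and satisfies

$$\|q-P_Cx\|^2\le\|q-x\|^2-\|P_Cx-x\|^2\qquad(x\in H,\ q\in C).\tag{2.1}$$

For a finite convex combination $y=\sum_j\lambda_jw_j$ and any $p\in H$, we have the classical variance identity

$$\|y-p\|^2+\sum_j\lambda_j\|w_j-y\|^2=\sum_j\lambda_j\|w_j-p\|^2.\tag{2.2}$$

To check it, expand $\|(w_j-y)+(y-p)\|^2$ and use $\sum_j\lambda_j(w_j-y)=0$.

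We impose the usual conditions on a bifunction $g:C\times C\to\mathbb R$. For all $x,y,z\in C$:

- (E1) $g(x,x)=0$;
- (E2) $g(x,y)+g(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
- (E4) $g(x,\cdot)$ is convex and lower semicontinuous.

The next result is needed to define the algorithm. It is the only one we import beyond elementary Hilbert space geometry.

**Lemma 2.1** ([3, 4]). *Under (E1)–(E4), for each $x\in H$ and $r>0$ there is exactly one $z\in C$, denoted $J_r^gx$, such that*

$$g(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$

By this definition, $J_r^gx=x$ if and only if $x\in EP(g)$. The following two lemmas are standard, and we include their proofs.

**Lemma 2.2.** *Let $g$ satisfy (E1)–(E4).*

(i) *If $p\in EP(g)$, then $\langle J_r^gx-p,\,x-J_r^gx\rangle\ge0$ for all $x\in H$ and $r>0$.*

(ii) *If $x_j\to q$, $J_{r_j}^gx_j\to q$ and $\inf_j r_j>0$, then $q\in EP(g)$.*

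*Proof.* Let $z=J_r^gx$ and $w=J_1^gq$, where $x,q\in H$. Test the inequality defining $z$ at $w$, test the one defining $w$ at $z$, and add. By (E2),

$$\Big\langle z-w,\ \frac{x-z}{r}-(q-w)\Big\rangle\ge0.$$

For (i), take $q=p$, so that $w=p$. For (ii), take $x=x_j$ and $r=r_j$. In the limit we get $-\|q-w\|^2\ge0$, so $J_1^gq=q$. □

**Lemma 2.3.** *Let $S:C\to C$ be normally $m$-generalized hybrid.*

(i) *If $p\in\operatorname{Fix}(S)$, then $\|Sy-p\|\le\|y-p\|$ for all $y\in C$.*

(ii) *If $w_j,v\in C$ and $S^kw_j\to v$ for each $k=0,\dots,m$, then $Sv=v$.*

*Proof.* Putting $x=p$ in (1.1) gives $a\|p-Sy\|^2\le-b\|p-y\|^2\le a\|p-y\|^2$, which is (i). Putting $x=w_j$, $y=v$ and letting $j\to\infty$ gives $a\|v-Sv\|^2\le0$, which is (ii). □

Part (i) is from [11]. Part (ii) is the easy, norm-convergent case of the demiclosedness-type lemmas in [11, 12].

## 3. Main Results

**Assumption 3.1.**

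- (A1) $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex subsets of Hilbert spaces, and $B:H_1\to H_2$ is bounded and linear.
- (A2) $F:C\times C\to\mathbb R$ and $G:D\times D\to\mathbb R$ satisfy (E1)–(E4).
- (A3) $S_1,\dots,S_N,T_1,\dots,T_N:C\to C$ are normally $m$-generalized hybrid, with $S_iS_j=S_jS_i$ and $T_iT_j=T_jT_i$ for all $i,j$.
- (A4) $r_n>0$ and $\theta_n,\alpha_n,\beta_n,\gamma_n\in[0,1]$, with $\alpha_n+\beta_n+\gamma_n=1$ and $\limsup_n\alpha_n<1$.
- (A5) The set $\Omega=\Gamma\cap\bigcap_{i=1}^N\big(\operatorname{Fix}(S_i)\cap\operatorname{Fix}(T_i)\big)$ is nonempty.

Put $\Lambda_n=\{0,\dots,n\}^N$. For $\mu\in\Lambda_n$, write $S^\mu=S_1^{\mu_1}\cdots S_N^{\mu_N}$ and $T^\mu=T_1^{\mu_1}\cdots T_N^{\mu_N}$.

**Algorithm 3.1.** Take $u_0,u_1,v_1\in C$ and $C_1=C$. For $n\ge1$, set

$$
\begin{cases}
x_n=P_C\big(u_n+\theta_n(u_n-u_{n-1})\big),\\[2pt]
y_n=\alpha_nv_n+\dfrac1{(n+1)^N}\displaystyle\sum_{\mu\in\Lambda_n}\big(\beta_nS^\mu x_n+\gamma_nT^\mu x_n\big),\\[2pt]
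e_n=By_n-J_{r_n}^GBy_n,\qquad z_n=y_n-\delta_nB^*e_n,\qquad v_{n+1}=J_{r_n}^Fz_n,\\[2pt]
C_{n+1}=\{q\in C_n:\|v_{n+1}-q\|^2\le\alpha_n\|v_n-q\|^2+(1-\alpha_n)\|x_n-q\|^2\},\\[2pt]
u_{n+1}=P_{C_{n+1}}u_0,
\end{cases}
$$

with step sizes satisfying

$$\inf_n\delta_n>0,\qquad\delta_n\|B^*e_n\|^2\le\|e_n\|^2.\tag{3.1}$$

For example, one may take $\delta_n=\|e_n\|^2/\|B^*e_n\|^2\ge\|B\|^{-2}$ when $B^*e_n\ne0$, and $\delta_n=1$ otherwise.

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 3.1 is well defined and $(u_n)$ converges strongly to a point $v\in C$. Moreover:*

(i) *if $\beta_n\not\to0$, then $v\in\bigcap_i\operatorname{Fix}(S_i)$;*

(ii) *if $\gamma_n\not\to0$, then $v\in\bigcap_i\operatorname{Fix}(T_i)$;*

(iii) *if $r_n\not\to0$, then $v\in\Gamma$.*

*When all three conditions hold, $v$ is the point of $\Omega$ nearest to $u_0$.*

*Proof.* **Step 1: one inequality.** Fix $p\in\Omega$ and put

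$$\sigma_n=\frac1{(n+1)^N}\sum_{\mu\in\Lambda_n}\|S^\mu x_n-y_n\|^2,\qquad\tau_n=\frac1{(n+1)^N}\sum_{\mu\in\Lambda_n}\|T^\mu x_n-y_n\|^2.$$

By Lemma 2.3(i), every $S^\mu x_n$ and $T^\mu x_n$ lies within distance $\|x_n-p\|$ of $p$. Applying (2.2) to the convex combination that defines $y_n$ therefore gives

$$\|y_n-p\|^2+\beta_n\sigma_n+\gamma_n\tau_n\le\alpha_n\|v_n-p\|^2+(1-\alpha_n)\|x_n-p\|^2.$$

Lemma 2.2(i) for $G$ gives $\langle By_n-Bp,e_n\rangle\ge\|e_n\|^2$. Hence, by (3.1),

$$\|z_n-p\|^2\le\|y_n-p\|^2-2\delta_n\|e_n\|^2+\delta_n^2\|B^*e_n\|^2\le\|y_n-p\|^2-\delta_n\|e_n\|^2.$$

Lemma 2.2(i) for $F$ gives

$$\|v_{n+1}-p\|^2+\|v_{n+1}-z_n\|^2\le\|z_n-p\|^2.$$

The sum of these three estimates is

$$
\begin{aligned}
&\beta_n\sigma_n+\gamma_n\tau_n+\delta_n\|e_n\|^2+\|v_{n+1}-z_n\|^2\\
&\qquad\le\alpha_n\|v_n-p\|^2+(1-\alpha_n)\|x_n-p\|^2-\|v_{n+1}-p\|^2.
\end{aligned}\tag{3.2}
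$$

The left side is nonnegative, so $p\in C_n$ implies $p\in C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $q$, because the terms $\|q\|^2$ cancel. By induction, every $C_n$ is closed, convex and contains $\Omega$, and the algorithm is well defined.

**Step 2: convergence.** For $l\ge n\ge2$ we have $u_l\in C_n$, so (2.1) gives

$$\|u_l-u_n\|^2\le\|u_l-u_0\|^2-\|u_n-u_0\|^2.$$

Thus $(\|u_n-u_0\|)_{n\ge2}$ is nondecreasing. It is bounded by $\|p-u_0\|$, so the same inequality shows that $(u_n)$ is Cauchy. Its limit $v$ lies in every $C_n$, and $x_n\to P_Cv=v$.

Since $v\in C_{n+1}$,

$$\|v_{n+1}-v\|^2\le\alpha_n\|v_n-v\|^2+(1-\alpha_n)\|x_n-v\|^2.$$

By induction $(v_n)$ is bounded, and $L=\limsup\|v_n-v\|^2$ satisfies $L\le(\limsup\alpha_n)L$. Hence $v_n\to v$.

All three distances on the right of (3.2) now tend to $\|v-p\|$, so each term on the left tends to zero. By (3.1), $\|z_n-y_n\|^2\le\delta_n\|e_n\|^2$ and $\inf\delta_n>0$. Consequently

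$$z_n\to v,\qquad y_n\to v,\qquad e_n\to0,\qquad\beta_n\sigma_n\to0,\qquad\gamma_n\tau_n\to0.\tag{3.3}$$

**Step 3: the limit.** (i) Pass to a subsequence on which $\beta_n$ is bounded away from zero. Along it, $\sigma_n\to0$.

Fix $i$ and let $n\ge m$. Each line of $\Lambda_n$ parallel to the $i$th axis contains $\lfloor\frac{n+1}{m+1}\rfloor\ge\frac{n+1}{2m+2}$ disjoint blocks of $m+1$ consecutive indices. So $\Lambda_n$ contains at least $(n+1)^N/(2m+2)$ disjoint blocks. One of them contributes at most $(2m+2)\sigma_n$ to the sum

$$\sum_{\mu\in\Lambda_n}\|S^\mu x_n-y_n\|^2=(n+1)^N\sigma_n.$$

By commutativity, the points $S^\mu x_n$ of that block are $w_n,S_iw_n,\dots,S_i^mw_n$ for some $w_n\in C$. Thus, along the subsequence,

$$\sum_{k=0}^m\|S_i^kw_n-y_n\|^2\le(2m+2)\sigma_n\to0.$$

Since $y_n\to v$, Lemma 2.3(ii) gives $S_iv=v$.

(ii) Use the same argument with $\gamma_n$, $\tau_n$ and $T_i$.

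(iii) By Step 2, both $z_n$ and $J_{r_n}^Fz_n=v_{n+1}$ tend to $v$, and both $By_n$ and $J_{r_n}^GBy_n=By_n-e_n$ tend to $Bv$. Apply Lemma 2.2(ii) along a subsequence on which $r_n$ is bounded away from zero. It gives $v\in EP(F)$ and $Bv\in EP(G)$.

Finally, (2.1) for $C_n$ gives, in the limit, $\|p-v\|^2\le\|p-u_0\|^2-\|v-u_0\|^2$ for every $p\in\Omega$. So if $v\in\Omega$, it is the unique point of $\Omega$ nearest to $u_0$. □

**Remark 3.1.** Theorem 3.2 contains [5, Theorem 3.2] once the following three points in that statement are settled.

1. *The domain.* In [5], $x_n$ is defined without $P_C$. Mappings with domain $C$ are then evaluated at $x_n$, so that algorithm is defined only when the extrapolated point lies in $C$. In that case $P_C$ has no effect.
2. *The step size.* The two cases of [5, (3.2)] are interchanged in print, so that the quotient there reads $0/0$. The rule used in [5, (3.4)] is $0<\eta<\delta_n\le\|e_n\|^2/\|B^*e_n\|^2-\eta$ for $e_n\neq0$, which leaves $\delta_n=\delta>0$ for $e_n=0$. This rule implies (3.1).
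3. *The parameters.* The statement in [5] takes $\alpha_n\to0$ and allows $\beta_n$, $\gamma_n$ or $r_n$ to tend to zero. Its proof, however, cancels the factor $\beta_n\gamma_n$ to reach [5, (3.25)], which uses $\liminf\beta_n\gamma_n>0$. It also applies demiclosedness to the resolvents as if $r_n$ were fixed. The conditions in (i)–(iii) are weaker than these tacit ones, and Section 5 shows that the conclusion can fail if any one of them is omitted.

**Remark 3.2.** The single passage from (3.2) to (3.3) replaces the successive estimates (3.17)–(3.27) of [5]. The block count and Lemma 2.3(ii) replace the ergodic computation (3.28)–(3.41) there. The saving comes from applying (2.2) to the individual orbit points. Applying it only to $v_n$ and the two means, as in [5], loses the terms $\sigma_n$ and $\tau_n$.

## 4. Applications

We first recover the three special cases in [5, Section 4], subject to Remark 3.1.

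**Theorem 4.1.** *Let Assumption 3.1 hold with mappings that are all normally generalized hybrid, all $m$-generalized hybrid, or all normally 2-generalized hybrid. If none of $(\beta_n)$, $(\gamma_n)$, $(r_n)$ tends to zero, then the sequence $(u_n)$ of Algorithm 3.1 converges strongly to the point of $\Omega$ nearest to $u_0$.*

*Proof.* These are the cases $m=1$, $a=1=-b$ and $m=2$ of Theorem 3.2. □

The proof also applies without any hybrid inequality. A mapping is *quasi-nonexpansive* if it has the property in Lemma 2.3(i). Following [2], it is *fixed-point closed* if $w_j\to v$ and $Sw_j\to v$ imply $Sv=v$. Every continuous mapping is fixed-point closed. These two properties together do not imply that $I-S$ is demiclosed at zero [2, Example 3.2].

**Theorem 4.2.** *Theorem 3.2 remains true if "normally $m$-generalized hybrid" in (A3) is replaced by "quasi-nonexpansive and fixed-point closed", with all other hypotheses unchanged.*

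*Proof.* Inequality (1.1) entered the proof only through Lemma 2.3. Both conclusions of that lemma now hold by hypothesis, with $m=1$. □

## 5. Numerical Example

We give three explicit instances on the real line in which the limit is not a solution. Take $H_1=H_2=C=D=\mathbb R$, $B=I$, $G=0$, $N=1$ and

$$u_0=u_1=v_1=1,\qquad\theta_n=\alpha_n=\varepsilon_n:=2^{-n-2}.$$

Then $e_n=0$, so the step size has no effect. The remaining data are as follows.

| Case | $S_1$ | $T_1$ | $F(x,y)$ | $\beta_n$ | $\gamma_n$ | $r_n$ |
|---|---|---|---|---|---|---|
| (a) | $0$ | $I$ | $0$ | $\varepsilon_n$ | $1-2\varepsilon_n$ | $1$ |
| (b) | $I$ | $0$ | $0$ | $1-2\varepsilon_n$ | $\varepsilon_n$ | $1$ |
| (c) | $I$ | $I$ | $x(y-x)$ | $(1-\varepsilon_n)/2$ | $(1-\varepsilon_n)/2$ | $\varepsilon_n$ |

In each case the mappings are nonexpansive, $\Omega=\{0\}$, and the assumptions printed in [5] hold. Exactly one of $(\beta_n)$, $(\gamma_n)$, $(r_n)$ tends to zero.

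Put $t_n=\alpha_nv_n+(1-\alpha_n)x_n$. In cases (a) and (b), $v_{n+1}=t_n-\varepsilon_n\frac n{n+1}x_n$. In case (c), $J_r^Fx=x/(1+r)$, so $v_{n+1}=t_n/(1+\varepsilon_n)$. In every case,

$$t_n-\varepsilon_n\le v_{n+1}\le t_n\qquad\text{whenever }x_n,v_n\in[0,1].\tag{5.1}$$

Let $\ell_n=\frac12+2^{-n}$, so that $\ell_{n+1}=\ell_n-2\varepsilon_n$. We claim that

$$(-\infty,\ell_n]\subset C_n\qquad\text{and}\qquad v_n\in[\ell_n,1].$$

This is clear for $n=1$. Suppose that it holds for $n$. The points $u_1,\dots,u_n$ are the projections of $u_0=1$ onto decreasing closed intervals containing $(-\infty,\ell_n]$, so

$$\ell_n\le u_n\le u_{n-1}\le1.$$

Hence $x_n,t_n\in[\ell_n-\varepsilon_n,1]$, and (5.1) gives $\ell_{n+1}\le v_{n+1}\le t_n\le1$. For $q\le\ell_{n+1}$ it follows that

$$(v_{n+1}-q)^2\le(t_n-q)^2\le\alpha_n(v_n-q)^2+(1-\alpha_n)(x_n-q)^2,$$

so $q\in C_{n+1}$. This proves the claim.

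Therefore $\lim u_n\ge\frac12$ in all three cases, and the limit lies outside $\Omega$.

## 6. Conclusion

The algorithm of [5], with its step size rule corrected, converges strongly to the nearest solution whenever it is defined, a solution exists, and none of $(\beta_n)$, $(\gamma_n)$, $(r_n)$ tends to zero. None of the three parameter conditions can be deleted. The proof consists of one inequality, the Cauchy argument for nested projections, and a count of blocks in a grid.
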